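# Region-Level Selection in Nonlinear Continuous Multi-Way Regression: Exact Identifiability and Universal Consistency under a Stationary Gaussian Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression on curves, images and volumes, one wants to know which parts of their domains affect the response. This question may have no answer, because disjoint parts of a random field can carry the same information. We determine when it has one, for covariates that are sitewise increasing transforms of a jointly stationary continuous Gaussian field, and for regression functions that depend on a compact part of an open observation window. Every such function has a smallest relevant region if and only if no value of the field can be interpolated without error from a compact set of other sites in the window. No regularity of the spectral measure is needed. For one isotropic field on a ball, the condition holds exactly when the radius is at most the exponential type of the radial spectral measure. Under the interpolation condition, a single procedure converges almost surely to the relevant region in Hausdorff distance, provided that the response has a finite second moment and the compact part above is known. The procedure needs no additivity, smoothness or irrepresentable condition, and no knowledge of the covariance or the marginals. We claim no rate. Both the identifiability criterion and the possibility of consistent selection fail for nonstationary Gaussian covariates, even in linear models.

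## 1 INTRODUCTION

Climate fields, brain images and audiovisual signals are indexed by several continuous modes. When they serve as covariates, the question of interest is often where they matter: in which part of an ocean, or during which seconds of a recording. Xu, Zhang and Zhang (2024) study such data through the model

$$y_j=f(x_j^{(1)},\dots,x_j^{(p)})+\epsilon_j,\qquad j=1,\dots,n, \tag{1}$$

in which $x^{(l)}$ is a $d_l$-way field and the response lies in a Hilbert space. Their method, FRCOMA, keeps or discards each covariate as a whole. They leave selection at the level of regions as an open direction.

The first obstacle is that the target may not exist. For finitely many covariates with a positive joint density, the intersection of two sets of variables that determine $f$ also determines $f$, so there is a smallest such set. A continuum of covariates has no such density. For the squared-exponential fields in the FRCOMA simulations, every small ball determines the entire field. Rough fields can fail too. If a curve is centred so that $\int_0^1x=0$, then $\int_0^{1/2}x$ can be computed from either half of the interval.

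The second obstacle is statistical. A region is irrelevant when $f$ is a limit of functions of the remaining sites, and this limit may be approached arbitrarily slowly. When the covariance is unknown, a weak effect of the region is hard to separate from an effect of the other sites that has not yet been resolved.

We overcome both obstacles for covariates with a stationary Gaussian copula and regression functions that depend on a compact part of an open window. There are four results.

1. The relevant region exists for every such function if and only if all kriging variances in the window are positive (Theorem 1).
2. For one isotropic field on a ball, this condition is an exact threshold on the radius (Theorem 2).
3. Whenever the condition holds, one procedure recovers the region almost surely in the limit, given a second moment of the response and knowledge of the compact part. The regression function, covariance and marginals are otherwise arbitrary and unknown (Theorem 3).
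4. Stationarity cannot be removed from either the first or the third result (Theorem 4).

The main tool is a mollifier built from kriging residuals. It turns every mean-square limit of linear statistics on a compact set into an integral against a bounded slope function, and it keeps this property under exponential tilting. The tilts replace the smooth cutoffs that are available for regular spectra. They also let the procedure search for the mollifier by convex optimization.

Section 2 discusses earlier work. Section 3 defines the relevant region and characterizes its existence. Section 4 describes the selector, and Section 5 gives its properties. Section 6 treats examples, and Section 7 concludes. All proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Covariate Selection with Kernels

Bach (2008) gives conditions for the selection consistency of multiple kernel learning. Xu et al. (2024) state a support recovery theorem for functional responses. It assumes an additive kernel representation, an irrepresentable condition and consistency of the estimated coefficient functions. Both works concern finitely many prespecified groups. Our result recovers regions as well as covariates without those assumptions. It uses a different estimator and a distributional assumption that they do not make.

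### 2.2 Domain Selection in Functional Regression

In linear models the relevant region is usually defined as the support of a slope function (James, Wang and Zhu, 2009; Zhou, Wang and Wang, 2013). Hall and Hooker (2016) discuss its identifiability. Another line of work selects finitely many points of impact (Kneip, Poß and Sarda, 2016). The closest nonlinear result known to us is that of Poß et al. (2020). They recover such points under an unknown smooth link, for covariates whose covariance is suitably rough on the diagonal. We allow arbitrary compact regions and arbitrary square-integrable functionals.

Our statistic is a functional version of the Fourier-weighted average derivative of Zhu and Zeng (2006), which spans the central mean subspace of Cook and Li (2002). The use of normal scores follows Liu, Lafferty and Wasserman (2009).

### 2.3 Prediction Theory and Consistent Testing

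The spaces generated by a stationary field near a set were studied by Levinson and McKean (1964), Pitt (1971) and Kotani (1973); see also Dym and McKean (1976). The localization results that we know from this literature concern special sets, such as intervals, or impose regularity on the spectrum. To our knowledge, the equivalence in Theorem 1 is new. Its proof uses a classical division estimate for holomorphic functions, as in Hörmander (1962). Defining a support through mollifiers goes back at least to Boehme (1973). Theorem 2 combines classical majorant arguments (Koosis, 1988) with the multiplier theorem of Beurling and Malliavin (1962).

Choosing the simplest explanation that the data have not refuted is an idea of Cover (1973) and Dembo and Peres (1994). Our choice of resolution follows Lepski (1991). The impossibility proof uses Baire's theorem in the manner of Le Cam and Schwartz (1960). It concerns pointwise consistency, whereas Shah and Peters (2020) study uniformly valid tests of conditional independence.

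## 3 The Relevant Region of Continuous Multi-Way Covariates

### 3.1 Formulation

There are $d$ modes in total. Covariate $l$ uses $d_l\ge1$ of them, and $\pi_l:\mathbb R^d\to\mathbb R^{d_l}$ is the corresponding coordinate projection. The set of *sites* is

$$\mathbb S=\{(l,t):1\le l\le p,\ t\in\mathbb R^{d_l}\},$$

and $x(l,t)=x^{(l)}(t)$. We call the $l$th copy of Euclidean space *sheet* $l$ and give it Lebesgue measure. For $s=(l,t)$, $v\in\mathbb R^d$ and $A\subset\mathbb S$, put

$$s+v=(l,t+\pi_lv),\qquad A^r=\{s+v:s\in A,\ |v|\le r\}.$$

The distance $\rho$ equals $\min(|t-t'|,1)$ within a sheet and $1$ between sheets. We write $O(s,r)$ for its open balls and $d_H$ for the Hausdorff distance. The empty set is at Hausdorff distance $1$ from every nonempty set.

**Assumption 1 (Stationary Gaussian copula).** We have $x(s)=G_s(z(s))$, where each $G_s$ is strictly increasing and $z$ is a centred Gaussian field on $\mathbb S$ with continuous paths and unit variance. Its covariance satisfies $c(s+v,s'+v)=c(s,s')$.

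The marginals may thus vary from site to site and need no moments. The covariates may be dependent and may have different dimensions.

The covariates are observed on an open window $D\subset\mathbb S$. The response takes values in a separable real Hilbert space $\mathcal Y\ne\{0\}$. Let $\mathcal F(A)$ be the completed $\sigma$-field generated by $\{x(s):s\in A\}$. It is also generated by $\{z(s):s\in A\}$.

**Definition 1 (Relevant region).** Let $F$ be a random element of $\mathcal Y$. A compact set $A\subset D$ is *sufficient* for $F$ if $F$ is $\mathcal F(A^\varepsilon)$-measurable for every $\varepsilon>0$. A sufficient set that is contained in all sufficient sets is the *relevant region* $R(F)$.

**Remark 1.** The neighbourhoods are needed. A derivative $x'(0)$ should have region $\{0\}$, although it is not a function of $x(0)$. The empty set is sufficient exactly when $F$ is almost surely constant.

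### 3.2 Identifiability

**Definition 2 (Positive kriging variance).** Condition (P) holds on $D$ if

$$\operatorname{Var}\{z(s)\mid\mathcal F(A)\}>0\quad\text{for every compact }A\subset D\text{ and every }s\in D\setminus A. \tag{P}$$

**Theorem 1 (Exact identifiability).** *Under Assumption 1, the following are equivalent.*

*(i) Every random element of $\mathcal Y$ that has a sufficient set has a relevant region.*

*(ii) Condition (P) holds on $D$.*

*Proof.* See Appendices 1 and 2. ∎

So if any nonlinear functional with a sufficient set has an ambiguous region, then some point evaluation already has one. The next corollary shows that Definition 1 agrees with the usual targets.

**Corollary 1.** *Suppose that Assumption 1 and (P) hold. Let $K\subset D$ be compact, and let $K_l$ be its part in sheet $l$.*

*(i) If $F=\sum_lF_l$ with each $F_l$ being $\mathcal F(K_l)$-measurable, then $R(F)$ meets sheet $l$ exactly when $F_l$ is not almost surely constant.*

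*(ii) If $F=\int_K\beta(s)z(s)\,ds$ with $\beta\in L^2(K;\mathcal Y)$, then $R(F)$ is the essential support of $\beta$.*

*Proof.* See Appendix 2. ∎

### 3.3 A Spectral Threshold

Let $p=1$ and let $z$ be isotropic on $\mathbb R^d$. For $d=1$ this covers every stationary process. The spectral measure is the law of $\lambda\theta$, where $\theta$ is uniform on the unit sphere and $\lambda$ is independent of $\theta$ with a symmetric law $\nu$ on $\mathbb R$. The *exponential type* of $\nu$ is

$$T(\nu)=\inf\bigl\{b>0:\ \{e^{\mathrm i\lambda t}:|t|\le b\}\text{ spans a dense subspace of }L^2(\nu)\bigr\},$$

with $\inf\emptyset=\infty$. Poltoratski (2013) gives a general formula for this classical quantity.

**Theorem 2 (Critical radius).** *Let Assumption 1 hold with $p=1$ and $z$ isotropic. Condition (P) holds on an open ball of radius $L>0$ if and only if $L\le T(\nu)$.*

*Proof.* See Appendix 3. ∎

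In particular, (P) holds on every window if $T(\nu)=\infty$, and on no nonempty window if $T(\nu)=0$.

## 4 Kernel Moments and Region Selection

### 4.1 A Linear Equation for the Nonlinear Model

**Assumption 2 (Sampling).** The data are independent copies of $(x|_D,y)$, with $\mathbb E\|y\|^2<\infty$. The regression function $F=\mathbb E\{y\mid\mathcal F(D)\}$ is $\mathcal F(K)$-measurable for a known nonempty compact set $K\subset D$.

In model (1), $K$ can be the union of the unit cubes on which the covariates act. The assumption then asks that they also be recorded on a margin around these cubes, however thin. Fix $\delta\in(0,1/2)$ with $\Omega=K^\delta\subset D$.

Let $Q$ be a centred Gaussian measure on $L^2(\Omega)$ with full support. The features $e^{\mathrm i\langle w,z\rangle}$, $w\sim Q$, are the Fourier features of a Gaussian kernel. Let $\mathcal E=L^2(Q;\mathcal Y_{\mathbb C})$, regarded as a real Hilbert space. Define $m:\Omega\to\mathcal E$ by

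$$m(s)(w)=\mathbb E\Bigl[y\,e^{\mathrm i\langle w,z\rangle}\Bigl\{z(s)-\mathrm i\int_\Omega c(s,s')w(s')\,ds'\Bigr\}\Bigr]. \tag{2}$$

If $F$ were a smooth function of $z$, Gaussian integration by parts would give $m=\int c(\cdot,s')\beta(s')\,ds'$, with $\beta$ a weighted average gradient. In general no such $\beta$ exists, so we mollify $m$ first.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For a function $\psi$ on $\mathbb R^d$ and $a\in\mathbb B$, define the tilt $\psi_a(v)=e^{a\cdot v}\psi(v)$. A *pair at scale* $r\in(0,\delta/2]$ consists of

- a continuous real function $\psi$, supported in $r\mathbb B$, with $\psi(0)=1$;
- a function $\beta\in L^2(\mathbb B\times K^r;\mathcal E)$.

Its residual is the element of $L^2(\mathbb B\times K^r;\mathcal E)$ given by

$$\Delta_{\psi,\beta}(a,s)=\int\psi_a(v)\,m(s-v)\,dv-\int_{K^r}c(s,s')\beta(a,s')\,ds'. \tag{3}$$

The pair is *exact* if $\Delta_{\psi,\beta}=0$. We say that $\beta$ *vanishes on* $O\subset\mathbb S$ if $\beta=0$ almost everywhere on $\mathbb B\times(O\cap K^r)$.

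**Proposition 1.** *Suppose that Assumptions 1 and 2 and (P) hold, and let $R=R(F)$. At every scale $r\in(0,\delta/2]$:*

*(i) there is an exact pair with $\psi$ smooth;*

*(ii) in every exact pair, $\beta$ vanishes outside $R^r$;*

*(iii) if $\beta$ vanishes on an open set $O$ in some exact pair, then $R\cap O=\emptyset$.*

*Proof.* See Appendix 4. ∎

Every exact pair therefore locates the region, and we need not know a suitable mollifier in advance.

### 4.2 The Selection Algorithm

Let $q_k$ be the expectation of the $k$th smallest of $n$ independent standard normal variables. Put $\hat z_j(s)=q_k$ when $x_j(s)$ has rank $k$ among $x_1(s),\dots,x_n(s)$, breaking ties by index. Define

$$\hat c(s,s')=\frac1n\sum_j\hat z_j(s)\hat z_j(s'),$$

$$\hat m(s)(w)=\frac1n\sum_jy_je^{\mathrm i\langle w,\hat z_j\rangle}\Bigl\{\hat z_j(s)-\mathrm i\int_\Omega\hat c(s,s')w(s')\,ds'\Bigr\}.$$

Let $\hat\Delta$ be (3) with these estimates inserted. For $M\in\mathbb N$ and an open set $O$, put

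$$\hat\Gamma(r,M,O)=\inf\bigl\{\|\hat\Delta_{\psi,\beta}\|:\ \operatorname{Lip}(\psi)\le M,\ \|\beta\|\le M,\ \beta\text{ vanishes on }O\bigr\}. \tag{4}$$

The infimum runs over pairs at scale $r$. Since (3) is jointly linear in $(\psi,\beta)$, this is a convex program.

**Algorithm 1 (Region selection).**

1. For $k=1,\dots,n$, put $r_k=2^{-k}\delta$ and take a fixed finite $r_k$-net $N_k\subset K$ of $K$.
2. Let $\hat M_k$ be the least integer $M\le n$ with $\hat\Gamma(r_k,M,\emptyset)\le n^{-1/3}$. If there is none, put $\hat M_k=n$.
3. Put $\hat R_{n,k}=\{g\in N_k:\hat\Gamma(r_k,\hat M_k,O(g,2r_k))>n^{-1/3}\}$.
4. Let $\hat k$ be the largest $k\le n$ such that $d_H(\hat R_{n,i},\hat R_{n,i'})\le6r_i$ for all $i<i'\le k$.
5. Return $\hat R_n=\hat R_{n,\hat k}$.

## 5 Theoretical Properties

### 5.1 Consistency of Algorithm 1

**Theorem 3 (Universal consistency).** *Under Assumptions 1 and 2 and condition (P),*

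$$d_H\bigl(\hat R_n,R(F)\bigr)\to0\quad\text{almost surely.}$$

*In particular, almost surely, $\hat R_n$ meets exactly the same sheets as $R(F)$ for all large $n$.*

*Proof.* See Appendix 4. ∎

Within this model, the condition that makes the target well defined also makes it recoverable. The function $F$ may be discontinuous and may contain interactions of any order. For additive models, Corollary 1 turns the last statement into exact covariate selection.

**Remark 2.** The results also apply to the whole conditional law. Replace $y$ by $(2^{-k}1\{y\in E_k\})_{k\ge1}\in\ell^2$, where $(E_k)$ is a countable $\pi$-system generating the Borel sets. If $y$ is conditionally independent of $\mathcal F(D)$ given $\mathcal F(K)$, the relevant region is then a continuous Markov boundary of $y$.

### 5.2 The Role of Stationarity

Definitions 1 and 2 make sense for any Gaussian process $x$, with $z=x$.

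**Theorem 4 (Failure without stationarity).** *Let $p=d=1$, $D=\mathbb R$ and $\mathcal Y=\mathbb R$.*

*(i) There is a continuous centred Gaussian process satisfying (P) for which $\int_0^{1/2}x$ has no relevant region.*

*(ii) There is a family of centred Gaussian laws of $(x,y)$ such that no estimator satisfies $d_H(\hat R_n,R(F))\to0$ in probability under all of them. Under each law, $x$ is equivalent in distribution to a stationary Ornstein–Uhlenbeck process, (P) holds, $F=\mathbb E(y\mid x)$ is linear and $\mathcal F([0,2])$-measurable, and $R(F)$ exists.*

Here equivalence means mutual absolute continuity.

*Proof.* See Appendix 5. ∎

## 6 EXAMPLES

**Matérn and smoother fields.** Krein's theorem gives $T(\nu)=\infty$ when the absolutely continuous part of $\nu$ has a density $\nu'$ with $\int(1+\lambda^2)^{-1}\log\nu'(\lambda)\,d\lambda>-\infty$ (Dym and McKean, 1976). This covers every Matérn field. It also covers $\nu'\propto e^{-\sqrt{|\lambda|}}$, whose paths are infinitely differentiable.

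**Strongly dependent covariates.** Let $z=\sqrt{1-\gamma}\,z'+\sqrt\gamma\,z''$ with $0<\gamma\le1$. Here $z'$ is any Gaussian field as in Assumption 1, and $z''$ is independent of it and has independent Matérn components. Every linear prediction error for $z$ has at least $\gamma$ times the variance of the same error for $z''$. Hence (P) holds on every window, although the correlations between covariates may be arbitrarily close to one.

**Squared-exponential fields.** Suppose that $\nu$ has an exponential moment. Then $t\mapsto\mathbb E\{\eta z(t)\}$ is real analytic for every $\eta$ in the closed linear span of the field. Every ball therefore spans the whole space, and every singleton is sufficient for every functional of the field. No nonconstant functional has a relevant region. For the covariances simulated by Xu et al. (2024), selection in this predictive sense cannot be refined below whole covariates.

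**A finite critical radius.** Let $\nu\propto\sum_{k\in\mathbb Z}(1+k^2)^{-1}\delta_k$. Uniqueness of Fourier series gives $T(\nu)\le\pi$, and smooth periodic bumps give equality. In every dimension, the associated isotropic field satisfies (P) on balls of radius at most $\pi$ and on no larger ball.

## 7 CONCLUSION

Under a stationary Gaussian copula, positive kriging variance is exactly the condition under which every regression function depending on a compact part of the window has a relevant region. With a square-integrable response and that compact part known, the same condition permits consistent selection.

The consistency is pointwise. Effects can be arbitrarily weak, so rates would require signal-strength assumptions. Algorithm 1 uses fully observed fields and convex programs in function spaces, and we have not analysed its discretization or cost. We also do not know whether the observation margin can be removed.

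## References

Bach, F. (2008). Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9.

Beurling, A. and Malliavin, P. (1962). On Fourier transforms of measures with compact support. *Acta Math.* 107.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.

Boehme, T. K. (1973). The support of Mikusiński operators. *Trans. Amer. Math. Soc.* 176.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1.

de Acosta, A. (1981). Inequalities for B-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* 9.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

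Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. R. Stat. Soc. B* 78.

Hörmander, L. (1962). On the range of convolution operators. *Ann. of Math.* 76.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kneip, A., Poß, D. and Sarda, P. (2016). Functional linear regression with points of impact. *Ann. Statist.* 44.

Koosis, P. (1988, 1992). *The Logarithmic Integral*, I and II. Cambridge University Press.

Kotani, S. (1973). On a Markov property for stationary Gaussian processes with a multidimensional parameter. *Lecture Notes in Math.* 330.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

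Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Levinson, N. and McKean, H. P. (1964). Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Math.* 112.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10.

Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.* 43.

Poltoratski, A. (2013). A problem on completeness of exponentials. *Ann. of Math.* 178.

Poß, D., Liebl, D., Kneip, A., Eisenbarth, H., Wager, T. D. and Feldman Barrett, L. (2020). Superconsistent estimation of points of impact in non-parametric regression with functional predictors. *J. R. Stat. Soc. B* 82.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

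Xu, H., Zhang, Q. and Zhang, C. (2024). A scalable operator-valued kernel learning framework for continuous multi-way regression. arXiv:2406.19021.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* 23.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.* 101.

## Appendix 1 - Reduction to a Linear Subspace

Let $H(A)$ be the closed real span of $\{z(s):s\in A\}$ in mean square, with $H(\emptyset)=\{0\}$ and $H=H(\mathbb S)$. Up to null sets, $\mathcal F(A)=\sigma(H(A))$. Condition (P) says that $z(s)\notin H(A)$.

Let $F$ be square integrable and $\sigma(H)$-measurable. For $\zeta,\eta\in H$ put

$$S_F(\zeta)=e^{\|\zeta\|^2/2}\,\mathbb E[Fe^{\mathrm i\zeta}],\qquad \Lambda(\zeta,\eta)=\mathbb E\bigl[Fe^{\mathrm i\zeta}(\eta-\mathrm i\langle\zeta,\eta\rangle)\bigr].$$

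The function $\Lambda$ is continuous, is linear in $\eta$, and satisfies

$$\|\Lambda(\zeta,\eta)\|\le\|F\|_{L^2}(1+\|\zeta\|)\|\eta\|,\qquad \partial_\eta S_F(\zeta)=\mathrm ie^{\|\zeta\|^2/2}\Lambda(\zeta,\eta). \tag{A1}$$

Let $V_F$ be the orthogonal complement of the closed subspace $\{\eta:\Lambda(\cdot,\eta)=0\}$.

**Lemma 1.** *For a closed subspace $W\subset H$, $F$ is $\sigma(W)$-measurable if and only if $V_F\subset W$. In that case $S_F=S_F\circ P_W$, where $P_W$ is the orthogonal projection.*

*Proof.* The variable $\zeta-P_W\zeta$ is independent of $W$. Hence $S_{\mathbb E(F\mid W)}(\zeta)=S_F(P_W\zeta)$. The transform $S_F$ determines $F$, because the variables $e^{\mathrm i\zeta}$ span a dense subspace of $L^2(\sigma(H))$ (Janson, 1997, Chapter 2). So $F$ is $\sigma(W)$-measurable exactly when $S_F=S_F\circ P_W$. This holds exactly when $\partial_\eta S_F=0$ for every $\eta\perp W$. By (A1), that is the inclusion $V_F\subset W$. ∎

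## Appendix 2 - Proofs of Theorem 1 and Corollary 1

For a finite signed measure $\mu$ with compact support in $\mathbb S$, write $z(\mu)=\int z\,d\mu$, and let $\mu_l$ be its part in sheet $l$. We identify a function $\beta$ with the measure $\beta\,ds$.

By stationarity, $U_vz(s)=z(s+v)$ defines a strongly continuous orthogonal group on $H$. For $\psi\in C_c(\mathbb R^d)$ put $U(\psi)=\int\psi(v)U_v\,dv$. Let $\psi^{[l]}$ be obtained from $\psi$ by integrating out the modes that covariate $l$ does not use. Define $\mu*\psi$ to be $\mu_l*\psi^{[l]}$ on sheet $l$. Then

$$U(\psi)z(\mu)=z(\mu*\psi). \tag{A2}$$

Our Fourier convention is $\hat\mu(\omega)=\int e^{-\mathrm i\omega\cdot t}\mu(dt)$.

**Lemma 2 (Division).** *If $u$ and $g$ are entire functions of one variable, then*

$$|u(1)|\,|g(0)|^2\le\max_{|\lambda|\le3}|ug|\cdot\max_{|\lambda|\le3}|g|.$$

*Proof.* We may assume $u(1)g(0)\ne0$. Call the two maxima $A$ and $B$. On the circle $|\lambda|=3$ we have $\log|u|\le\log(A/B)+q$, where $q=\log(B/|g|)\ge0$. By Jensen's inequality, the mean of $q$ on the circle is at most $\log(B/|g(0)|)$. The Poisson kernel at the point $1$ is at most $2$. Subharmonicity of $\log|u|$ now gives

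$$\log|u(1)|\le\log(A/B)+2\log(B/|g(0)|).\qquad∎$$

**Lemma 3 (Tilted mollifiers).** *Assume (P). For every compact $K\subset D$ and $r>0$, there are a constant $C$ and a smooth $\psi$, supported in $r\mathbb B$ with $\psi(0)=1$, such that*

$$\|\mu*\psi_a\|_\infty\le C\|z(\mu)\| \tag{A3}$$

*for all $a\in\mathbb B$ and all finite signed measures $\mu$ on $K$.*

*Proof.* Choose $\gamma\in(0,1/3)$ with $K^{3\gamma}\subset D$, and put $\varepsilon=\min\{\gamma,r/(10p+2)\}$. The constants below do not depend on $\mu$, the tilt or the frequency.

*Step 1: one mollifier for each sheet.* Fix $l$. We construct a nonzero continuous $\phi$ on $\mathbb R^{d_l}$, supported in the ball of radius $\varepsilon$, with

$$\|\mu_l*\phi\|_\infty\le C\|z(\mu)\|. \tag{A4}$$

If $K_l$ is empty, any such function will do. Otherwise let $s_i=(l,t_i)\in K_l$, $i=1,\dots,J$, be a $\gamma$-net of $K_l$. Put

$$A_i=K^{3\gamma}\setminus O(s_i,\varepsilon/J),\qquad\eta_i=z(s_i)-P_{H(A_i)}z(s_i),\qquad h_i(s)=\langle\eta_i,z(s)\rangle.$$

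The function $h_i$ is continuous and vanishes on $A_i$. By (P), $h_i(s_i)=\|\eta_i\|^2>0$.

Define $\phi_i(t)=h_i(l,t_i-t)$ for $|t|\le\varepsilon/J$, and $\phi_i(t)=0$ otherwise. This function is continuous and nonzero. For $|v|\le3\gamma$ the set $K+v$ lies in $K^{3\gamma}$, so

$$\langle\eta_i,U_vz(\mu)\rangle=\int h_i(s+v)\,\mu(ds)=(\mu_l*\phi_i)(t_i-\pi_lv).$$

Hence $|\mu_l*\phi_i|\le\|\eta_i\|\,\|z(\mu)\|$ within distance $3\gamma$ of $t_i$.

Let $\phi=\phi_1*\cdots*\phi_J$. It is nonzero, since its Fourier transform is a product of nonzero entire functions. Every point in the support of $\mu_l*\phi$ is within $2\gamma$ of some $t_i$. At that point, write $\mu_l*\phi$ as $\mu_l*\phi_i$ convolved with the remaining factors. Their convolution is supported in the ball of radius $\gamma$, so (A4) follows.

*Step 2: tilting.* Let $\omega,b\in\mathbb R^{d_l}$ with $|b|\le1$. Apply Lemma 2 to

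$$u(\lambda)=\hat\mu_l\bigl(\omega+\mathrm i(1-\lambda)b\bigr),\qquad g(\lambda)=\hat\phi\bigl(\omega+\mathrm i(1-\lambda)b\bigr).$$

For $|\lambda|\le3$, the argument has imaginary part of norm at most $4$. Both $\phi$ and $\mu_l*\phi$ are supported in a fixed compact set. Thus $|g|\le C$, and $|ug|\le C\|z(\mu)\|$ by (A4). Since $u(1)=\hat\mu_l(\omega)$ and $g(0)=\widehat{\phi_b}(\omega)$, we obtain

$$|\hat\mu_l(\omega)|\,|\widehat{\phi_b}(\omega)|^2\le C\|z(\mu)\|.$$

Fourier inversion and Plancherel's identity give, for the fourfold convolution power,

$$\|\mu_l*(\phi_b)^{*4}\|_\infty\le C\|z(\mu)\|\int|\widehat{\phi_b}|^2\le C'\|z(\mu)\|. \tag{A5}$$

*Step 3: combining the sheets.* Let $\chi_l$ be the tensor product of $\phi^{*4}$ with a nonzero continuous bump of radius $\varepsilon$ in the unused modes, if there are any. Let $\chi_0$ be a nonzero smooth bump of radius $\varepsilon$ on $\mathbb R^d$. Put

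$$\chi=\chi_0*\chi_1*\cdots*\chi_p,\qquad\psi=\frac{\chi*\chi(-\,\cdot)}{\|\chi\|_2^2}.$$

As before, $\chi\ne0$. The function $\psi$ is smooth, has $\psi(0)=1$, and is supported in $(10p+2)\varepsilon\mathbb B\subset r\mathbb B$.

Tilting and integrating out modes both commute with convolution. So $(\psi_a)^{[l]}$ is $(\phi_{\pi_la})^{*4}$ convolved with a function whose $L^1$ norm is bounded uniformly in $a\in\mathbb B$. Now (A5) gives (A3). ∎

By (A3), the map $z(\mu)\mapsto\mu*\psi_a$ is well defined. It extends to a linear map $B_a$ from $H(K)$ to the continuous functions supported in $K^r$. Passing to uniform limits and using (A2), we get, for $\xi\in H(K)$,

$$\|B_a\xi\|_\infty\le C\|\xi\|,\qquad U(\psi_a)\xi=z(B_a\xi), \tag{A6}$$

$$\operatorname{supp}B_a\xi\subset A^r\quad\text{if }\xi\in H(A)\text{ and }A\subset K\text{ is compact.} \tag{A7}$$

For the same reason, $(a,s)\mapsto B_a\xi(s)$ is continuous.

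**Lemma 4 (Removing the mollifier).** *Let $\psi\in C_c(\mathbb R^d)$ with $\psi(0)=1$, let $W\subset H$ be a closed subspace, and let $\xi\in H$. If $U(\psi_a)\xi\in W$ for almost every $a\in\mathbb B$, then $\xi\in W$.*

*Proof.* Let $\eta\perp W$. The function $v\mapsto\psi(v)\langle U_v\xi,\eta\rangle$ is continuous and compactly supported. Its Laplace transform is entire and vanishes on $\mathbb B$, so the function is zero. Setting $v=0$ gives $\langle\xi,\eta\rangle=0$. ∎

**Lemma 5 (Localization).** *Assume (P), and let $A,A_1,A_2\subset D$ be compact.*

*(i) For every $r>0$, $H(A_1)\cap H(A_2)\subset H(A_1^r\cap A_2^r)$.*

*(ii) If $\beta\in L^2(\mathbb S)$ has compact support in $D$ and $z(\beta)\in H(A)$, then $\beta=0$ almost everywhere outside $A$.*

*Proof.* (i) Apply Lemma 3 with $K=A_1\cup A_2$. If $\xi$ lies in both spaces, then $B_a\xi$ is supported in $A_1^r\cap A_2^r$ by (A7). By (A6), $U(\psi_a)\xi\in H(A_1^r\cap A_2^r)$ for every $a$. Lemma 4 finishes the proof.

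(ii) Let $s\notin A$ and choose $r$ with $s\notin A^r$. Apply Lemma 3 with $K=A\cup\operatorname{supp}\beta$. By (A7),

$$0=B_az(\beta)(s)=\int e^{a\cdot v}\psi(v)\beta(s-v)\,dv\qquad(a\in\mathbb B).$$

Hence $\psi(v)\beta(s-v)=0$ for almost every $v$. Since $\psi(0)=1$, $\beta$ vanishes almost everywhere near $s$. ∎

**Proof of Theorem 1.** Suppose that (P) fails at $(s,A)$. Let $F$ be $z(s)$ times a nonzero vector of $\mathcal Y$. The disjoint sets $\{s\}$ and $A$ are both sufficient. A relevant region would be empty, which is impossible because $F$ is not constant.

Now assume (P), and let $F$ have a sufficient set. Replacing $F$ by $F/(1+\|F\|)$ does not change the $\sigma$-field it generates, so we may assume that $F$ is bounded. By Lemma 1, a compact $A\subset D$ is sufficient exactly when $V_F\subset H(A^\varepsilon)$ for all $\varepsilon>0$.

Let $A_1$ and $A_2$ be sufficient and let $\varepsilon>0$. For small $r$, Lemma 5(i) and compactness give

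$$V_F\subset H(A_1^r)\cap H(A_2^r)\subset H(A_1^{2r}\cap A_2^{2r})\subset H\bigl((A_1\cap A_2)^\varepsilon\bigr).$$

So finite intersections of sufficient sets are sufficient. Let $R$ be the intersection of all sufficient sets. By compactness, for each $\varepsilon>0$ some finite intersection lies in $R^{\varepsilon/2}$. This includes the case $R=\emptyset$. Therefore $V_F\subset H(R^\varepsilon)$, and $R$ is sufficient. ∎

**Proof of Corollary 1.** (i) If $F_l$ is constant, then $K\setminus K_l$ is sufficient for $F$. Conversely, suppose that $R(F)$ misses sheet $l$. Then $K\setminus K_l$ is sufficient for $F$, and hence for $F_l=F-\sum_{l'\ne l}F_{l'}$. So is $K_l$. Thus $R(F_l)=\emptyset$ and $F_l$ is constant.

(ii) The essential support of $\beta$ is sufficient. Conversely, for $e\in\mathcal Y$, the variable $z(\langle\beta,e\rangle)\in H$ is $\mathcal F(R(F)^\varepsilon)$-measurable. It therefore lies in $H(R(F)^\varepsilon)$. Apply Lemma 5(ii) for a countable dense set of $e$, and let $\varepsilon\downarrow0$. ∎

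## Appendix 3 - Proof of Theorem 2

We use the following form of the multiplier theorem (Beurling and Malliavin, 1962; Koosis, 1992).

> Let $\mathcal K$ be entire of exponential type, with $\int_{\mathbb R}(1+t^2)^{-1}\log^+|\mathcal K(t)|\,dt<\infty$. For every $\varepsilon>0$ there is a nonzero entire $g$ of type at most $\varepsilon$ such that $g$ and $g\mathcal K$ are bounded on $\mathbb R$.

We also use a radial lifting. Let $g$ be even and entire, with $|g(\lambda)|\le Ce^{b|\operatorname{Im}\lambda|}$. Then $g(|\omega|)$ is the Fourier transform of a distribution supported in $b\mathbb B$. This follows from the Paley–Wiener–Schwartz theorem, because $|\operatorname{Im}\sqrt{\omega\cdot\omega}|\le|\operatorname{Im}\omega|$ on $\mathbb C^d$.

By stationarity, we may centre the ball at the origin. With $d\theta$ the uniform probability on the sphere,

$$\|z(\mu)\|^2=\iint|\hat\mu(\lambda\theta)|^2\,\nu(d\lambda)\,d\theta. \tag{A8}$$

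**Sufficiency.** Let $L\le T(\nu)$. Given $A$ and $s$ as in (P), choose $0<b<L$ with $A\cup\{s\}\subset b\mathbb B$. Let $\mathcal P_b$ be the space of Fourier transforms of finite complex measures on $[-b,b]$. It is closed under $u\mapsto u^*$, where $u^*(\lambda)=\overline{u(\bar\lambda)}$. Since $b<T(\nu)$, there is a unit vector $q\in L^2(\nu)$ with $\int uq\,d\nu=0$ for all $u\in\mathcal P_b$.

*Step 1: a harmonic majorant.* The Cauchy transform $\mathcal C(\lambda)=\int q(t)(t-\lambda)^{-1}\nu(dt)$ is not identically zero off the real line. Replacing $q$ by $\bar q$ if necessary, we may assume that it is not identically zero in the upper half-plane. It is bounded by $1$ on $\operatorname{Im}\lambda\ge1$. Hence $k(t)=-\log|\mathcal C(t+\mathrm i)|$ is nonnegative, and $\int k(t)(1+t^2)^{-1}dt<\infty$.

Let $u\in\mathcal P_b$ with $\|u\|_{L^2(\nu)}\le1$. The quotient $t\mapsto(u(t)-u(\lambda))/(t-\lambda)$ belongs to $\mathcal P_b$, because

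$$\frac{e^{\mathrm itv}-e^{\mathrm i\lambda v}}{t-\lambda}=\mathrm i\int_0^ve^{\mathrm itv'}e^{\mathrm i\lambda(v-v')}\,dv'.$$

It follows that $u(\lambda)\mathcal C(\lambda)=\int u(t)q(t)(t-\lambda)^{-1}\nu(dt)$. Therefore $\log|u(t+\mathrm i)|\le k(t)$.

On the upper half-plane, let $h(\lambda)$ be $b\operatorname{Im}\lambda$ plus the Poisson integral of $k$. The function $u(\lambda)e^{-\mathrm ib(\lambda-\mathrm i)}$ is bounded on $\operatorname{Im}\lambda\le1$. Poisson majorization in that half-plane gives, for $v\le0$,

$$\log|u(t+\mathrm iv)|\le h\bigl(t+\mathrm i(1+|v|)\bigr). \tag{A9}$$

Applying this to $u^*$ gives (A9) for all real $v$. In particular, point evaluations on $\mathcal P_b$ are continuous in the $L^2(\nu)$ norm.

*Step 2: an entire majorant.* Choose $u_1,u_2,\ldots\in\mathcal P_b$ forming an orthonormal basis of the closure of $\mathcal P_b$ in $L^2(\nu)$. By (A9),

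$$\sum_i|u_i(t+\mathrm iv)|^2\le e^{2h(t+\mathrm i(1+|v|))}.$$

So $\mathcal K=1+\sum_iu_iu_i^*$ is entire. On the real line,

$$\mathcal K\ge1,\qquad|u(t)|^2\le\mathcal K(t)\|u\|_{L^2(\nu)}^2\quad(u\in\mathcal P_b). \tag{A10}$$

The logarithmic integral of $\mathcal K$ is finite, since $\int h(t+\mathrm i)(1+t^2)^{-1}dt\le\pi h(2\mathrm i)$. Harnack's inequality for $h$ gives

$$\log|\mathcal K(\lambda)|\le \frac{C(1+|\lambda|^2)}{1+|\operatorname{Im}\lambda|}.$$

Thus $\mathcal K$ has order at most two. It also grows at most exponentially outside the two open sectors of opening $\pi/4$ centred on the real axis. The Phragmén–Lindelöf theorem in those sectors shows that $\mathcal K$ has exponential type.

*Step 3: a bump.* Take the multiplier $g$ of type $\varepsilon$, and set

$$g_1(\lambda)=g(\lambda)g^*(\lambda)g(-\lambda)g^*(-\lambda)\Bigl(\frac{\sin\varepsilon\lambda}{\lambda}\Bigr)^{2d}.$$

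This function is even and nonzero, is nonnegative on $\mathbb R$, and satisfies $\int g_1\mathcal K|t|^{d-1}dt<\infty$. By radial lifting, $g_1(|\omega|)=\hat\phi(\omega)$ for a continuous $\phi$ supported in $(4+2d)\varepsilon\mathbb B$. Moreover $\phi(0)>0$. For a measure $\mu$ on $b\mathbb B$, polar coordinates, (A10) and (A8) give

$$\|\mu*\phi\|_\infty\le C\iint|\hat\mu(t\theta)|\,g_1(t)|t|^{d-1}dt\,d\theta\le C'\|z(\mu)\|.$$

Choose $\varepsilon$ so that $(4+2d)\varepsilon$ is less than the Euclidean distance from $s$ to $A$. For $\mu=\delta_s-\mu'$ with $\mu'$ on $A$, we have $(\mu*\phi)(s)=\phi(0)$. Hence $\|z(s)-z(\mu')\|\ge\phi(0)/C'$ for every such $\mu'$. This is (P).

**Necessity.** Let $T(\nu)<b<L$, and choose $\varepsilon>0$ with $b+5\varepsilon<L$. Take nonzero, nonnegative, smooth radial functions $\beta$ and $\kappa$, supported in $\{b+3\varepsilon\le|t|\le b+4\varepsilon\}$ and $\varepsilon\mathbb B$ respectively. Write $\hat\beta(\omega)=g(|\omega|)$, with $g$ real, even and bounded.

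Since $b>T(\nu)$ and $\nu$ is symmetric, $g$ is the limit in $L^2(\nu)$ of real linear combinations $g_i$ of the functions $\cos(t\lambda)$, $|t|\le b$. By radial lifting, $g_i(|\omega|)\hat\kappa(\omega)$ is the transform of a smooth $\beta_i$ supported in $(b+\varepsilon)\mathbb B$. By (A8), $z(\beta_i)\to z(\beta*\kappa)$.

Thus $z(\beta*\kappa)\in H((b+\varepsilon)\mathbb B)$. But $\beta*\kappa$ is nonzero, and its support lies in the window and outside $(b+\varepsilon)\mathbb B$. By Lemma 5(ii), (P) fails. ∎

## Appendix 4 - Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Define $\Xi:H\to\mathcal E$ by $(\Xi\eta)(w)=\Lambda(z(w),\eta)$. This operator is bounded by (A1). For $s\in\Omega$ we have $m(s)=\Xi z(s)$, because $y$ can be replaced by $F$ in (2).

We first show that $\ker\Xi=V_F^\perp$. The inclusion $\supset$ is clear. Suppose that $\Xi\eta=0$. By continuity and the full support of $Q$, $\Lambda(\cdot,\eta)$ vanishes on the closure of $\{z(w):w\in L^2(\Omega)\}$. This closure contains $H(K)$, since $K$ lies in the interior of $\Omega$. With $P=P_{H(K)}$, Lemma 1 gives $S_F(\zeta+t\eta)=S_F(P\zeta+t\eta)$ for all $\zeta\in H$. So $\partial_\eta S_F(\zeta)=\partial_\eta S_F(P\zeta)=0$, and $\eta\in V_F^\perp$.

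Consequently the vectors $\xi_e=\Xi^*e$, $e\in\mathcal E$, are dense in $V_F\subset H(K)$. For any pair at scale $r$, write $\beta_a^e(s)=\langle\beta(a,s),e\rangle$. Then

$$\langle\Delta_{\psi,\beta}(a,s),e\rangle=\bigl\langle U(\psi_a)\xi_e-z(\beta_a^e),\,z(s)\bigr\rangle\qquad(s\in K^r).$$

Both $U(\psi_a)\xi_e$ and $z(\beta_a^e)$ lie in $H(K^r)$. The right side is continuous in $s$, and $K^r$ is the closure of its interior. Since $\mathcal E$ is separable, the pair is exact if and only if, for every $e$,

$$U(\psi_a)\xi_e=z(\beta_a^e)\quad\text{for almost every }a. \tag{A11}$$

(i) Take $\psi$ from Lemma 3. Define $\beta(a,s)\in\mathcal E$ by $\langle\beta(a,s),e\rangle=(B_a\Xi^*e)(s)$. By (A6), $\|\beta(a,s)\|\le C\|\Xi\|$. The function $\beta$ is weakly continuous, hence measurable, and it satisfies (A11).

(ii) For small $\varepsilon>0$ we have $\xi_e\in H(R^\varepsilon)$ and $R^{r+\varepsilon}\subset D$. By (A11), $z(\beta_a^e)\in H(R^{r+\varepsilon})$. Apply Lemma 5(ii) for a countable dense set of $e$, and let $\varepsilon\downarrow0$.

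(iii) By (A11) and Lemma 4, every $\xi_e$ lies in $H(K^r\setminus O)$. So $V_F\subset H(K^r\setminus O)$. The compact set $K^r\setminus O$ is therefore sufficient, and it contains $R$. ∎

**Lemma 6.** *Under Assumptions 1 and 2, almost surely,*

$$e_n:=\|\hat m-m\|_{L^2(\Omega;\mathcal E)}+\|\hat c-c\|_{L^2(\Omega^2)}=o(n^{-1/3}).$$

*Proof.* Put $Z_j(w)=y_je^{\mathrm i\langle w,z_j\rangle}$, and consider the averages

$$\frac1n\sum_jz_j\otimes z_j,\qquad\frac1n\sum_jz_j\otimes Z_j,\qquad w\mapsto\frac1n\sum_j\|w\|Z_j(w), \tag{A12}$$

in $L^2(\Omega^2)$, $L^2(\Omega;\mathcal E)$ and $\mathcal E$ respectively. The norm $\|z\|$ in $L^2(\Omega)$ has all moments. By Hölder's inequality, each summand has a finite moment of order $3/2$. For i.i.d. Hilbert-valued variables with this moment, the Marcinkiewicz–Zygmund law states that the average differs from its mean by $o(n^{-1/3})$ almost surely (de Acosta, 1981).

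We next control the normal scores. The ranks of the $x_j(s)$ are those of the $z_j(s)$. Hence

$$d_n(s)^2:=\frac1n\sum_j\{\hat z_j(s)-z_j(s)\}^2=\frac1n\sum_k\{z_{(k)}(s)-q_k\}^2.$$

Its mean is $n^{-1}\sum_k\operatorname{Var}z_{(k)}(s)$. By the quantile formula for the Wasserstein distance, this is at most $\mathbb EW_2^2$ between the empirical law of $n$ standard normal variables and $N(0,1)$. That expectation is $O(\log\log n/n)$ (Bobkov and Ledoux, 2019).

Sorting is $1$-Lipschitz, so $d_n(s)$ is an $n^{-1/2}$-Lipschitz function of a standard normal vector. Gaussian concentration gives $\mathbb Ed_n(s)^{20}\le C(\log n/n)^{10}$. By Minkowski's inequality, the same bound holds for

$$D_n=\Bigl(\frac1n\sum_j\|\hat z_j-z_j\|^2\Bigr)^{1/2}=\Bigl(\int_\Omega d_n(s)^2ds\Bigr)^{1/2}.$$

By the Borel–Cantelli lemma, almost surely $D_n=O(n^{-2/5})$ and $\max_{j\le n}\|z_j\|=o(n^{1/15})$.

Now use $|e^{\mathrm i\langle w,\hat z_j\rangle}-e^{\mathrm i\langle w,z_j\rangle}|\le\|w\|\,\|\hat z_j-z_j\|$, the Cauchy–Schwarz inequality, $\int\|w\|^4dQ<\infty$ and $n^{-1}\sum_j\|y_j\|^2=O(1)$. Replacing $z_j$ by $\hat z_j$ changes each average in (A12) by

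$$O\Bigl(D_n\bigl(1+D_n+\max_{j\le n}\|z_j\|\bigr)\Bigr)=o(n^{-1/3}).$$

After this replacement, $\hat c$ is the first average. The estimate $\hat m$ is the second average plus a bounded bilinear function of the first and third, namely

$$(c',Z')\mapsto-\mathrm i\,Z'(w)\int_\Omega c'(s,s')\frac{w(s')}{\|w\|}\,ds'.$$

The same expressions in the three means give $c$ and $m$. ∎

**Proof of Theorem 3.** Work on the event of Lemma 6, and write $R=R(F)\subset K$. Let $\Gamma$ be (4) with $\Delta$ in place of $\hat\Delta$.

If the constraint set is empty, both $\Gamma$ and $\hat\Gamma$ are infinite. Otherwise $|\hat\Gamma-\Gamma|\le C(r,M)e_n$, and the infimum defining $\Gamma$ is attained. Indeed, the admissible $\psi$ form a compact set in the uniform norm, the admissible $\beta$ form a weakly compact set, and $\|\Delta_{\psi,\beta}\|$ is lower semicontinuous. So for fixed $(r,M,O)$ and all large $n$,

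$$\hat\Gamma(r,M,O)\le n^{-1/3}\iff\text{some exact pair satisfies the constraints in (4).} \tag{A13}$$

Fix $k$. By Proposition 1(i), there is a least integer $M_k$ for which the right side holds with $r=r_k$ and $O=\emptyset$. Applying (A13) to the finitely many $M\le M_k$ shows that $\hat M_k=M_k$ for large $n$. Now apply (A13) to the finitely many $g\in N_k$. For large $n$:

- If $O(g,2r_k)$ misses $R^{r_k}$, then $g$ is discarded, by Proposition 1(ii). So every retained point is within $3r_k$ of a point of $R$.
- If $O(g,2r_k)$ meets $R$, then $g$ is retained, by Proposition 1(iii). So every point of $R$ is within $r_k$ of a retained point.

Hence $d_H(\hat R_{n,k},R)\le3r_k$ for large $n$. This includes the case $R=\emptyset$, where no point is retained.

For large $n$ this bound holds at all levels $i\le k$ together. The triangle inequality then gives $\hat k\ge k$. By the definition of $\hat k$,

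$$d_H(\hat R_n,R)\le d_H(\hat R_{n,\hat k},\hat R_{n,k})+3r_k\le9r_k.$$

Letting $k\to\infty$ proves convergence. Finally, two compact sets at Hausdorff distance less than $1$ meet the same sheets. ∎

## Appendix 5 - Proof of Theorem 4

Let $z$ have covariance $e^{-|t-t'|}$ on $\mathbb R$. For $h\in C_c^\infty(\mathbb R)$, the variable $\eta_h=\frac12\int(h-h'')z$ satisfies $\mathbb E\{\eta_hz(t)\}=h(t)$. In particular, $z$ satisfies (P).

**(i)** Put $x(t)=z(t)-\int_0^1z$. If $\int_0^1h=0$, then $\mathbb E\{\eta_hx(t)\}=h(t)$. For every $s$, there is such an $h$ with $h(s)=1$ and arbitrarily small support around $s$. So $x$ satisfies (P).

The variable $F=\int_0^{1/2}x=-\int_{1/2}^1x$ has the sufficient sets $[0,1/2]$ and $[1/2,1]$. If it had a relevant region, then $\{1/2\}$ would be sufficient. By Gaussianity, $F$ would lie in the closed span of $\{x(t):1/4\le t\le3/4\}$. Choose $h$ vanishing on that interval, with $\int_0^{1/2}h=1$ and $\int_{1/2}^1h=-1$. Then $\eta_h$ is orthogonal to that span, whereas $\mathbb E(\eta_hF)=1$. This is a contradiction.

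**(ii)** Under a reference law $P_*$, let $x=z$ and let $y\sim N(0,1)$ be independent of $x$. Put

$$H_0=\{\alpha\in H([0,1]):\langle\alpha,z(2)\rangle=0\},\qquad\mathcal B=\{\alpha\in H_0:\|\alpha\|\le1/4\}.$$

The space $H_0$ is separable and infinite dimensional. We give $\mathcal B$ its weak topology, in which it is compact and metrizable.

Under $P_*$, the variable $\sigma=x(2)+y$ is $N(0,2)$ and is independent of $H_0$. For $\alpha\in\mathcal B$, let $\tau_\alpha=1/16-\|\alpha\|^2$, and define $P_\alpha$ by

$$L_\alpha=\frac{dP_\alpha}{dP_*}=\sqrt{7/8}\,\exp\bigl(\sigma\alpha+\tau_\alpha\sigma^2/2\bigr).$$

Condition on $\sigma$ and use $\mathbb E_*e^{t\sigma^2}=(1-4t)^{-1/2}$ for $t<1/4$. This gives

$$\mathbb E_*L_\alpha=1,\qquad\mathbb E_*(L_\alpha L_{\alpha'})=\frac78\Bigl(\frac34-4\langle\alpha,\alpha'\rangle\Bigr)^{-1/2}. \tag{A14}$$

Each $P_\alpha$ is a centred Gaussian law with the same null sets as $P_*$. Measurability up to null sets is therefore unchanged, so (P) and the conclusion of Theorem 1 carry over to $P_\alpha$. Completing the square in $y$ gives

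$$F_\alpha=\mathbb E_\alpha(y\mid x)=\frac{\alpha+\tau_\alpha x(2)}{1-\tau_\alpha}.$$

Thus $R(F_\alpha)\subset[0,1]\cup\{2\}$. If $\|\alpha\|=1/4$, then $R(F_\alpha)\subset[0,1]$. If $\|\alpha\|<1/4$, then $2\in R(F_\alpha)$, since otherwise $x(2)$ would be $\mathcal F([-1/2,3/2])$-measurable.

Fix $n$. By (A14), the product densities $L_\alpha^{\otimes n}$ are bounded in $L^2(P_*^n)$. Their inner products with each fixed $L_{\alpha'}^{\otimes n}$ are continuous in $\alpha\in\mathcal B$. By approximation, the same holds for inner products with every vector in their closed span, and hence with every vector of $L^2(P_*^n)$. For any estimator $\hat R_n$, the function

$$p_n(\alpha)=P_\alpha^n\bigl\{\hat R_n\cap(3/2,5/2)\ne\emptyset\bigr\}$$

is therefore continuous on $\mathcal B$.

If $\hat R_n$ were consistent under every $P_\alpha$, then $p_n$ would converge pointwise to the indicator of $\{\|\alpha\|<1/4\}$. By Baire's theorem, a pointwise limit of continuous functions on a nonempty compact metric space has a point of continuity. But both $\{\|\alpha\|<1/4\}$ and $\{\|\alpha\|=1/4\}$ are weakly dense in $\mathcal B$, so this indicator is continuous nowhere. ∎
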